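# Short proofs of corrected convergence theorems for two inertial algorithms for $k$-strict pseudo-contractive mappings

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Baiya and Ungchittrakool stated a weak convergence theorem for a modified inertial Mann's algorithm and a strong convergence theorem for an inertial hybrid algorithm. Both concern a $k$-strict pseudo-contractive mapping of a Hilbert space that has a fixed point. We show that the first theorem is false as printed, and prove it under a corrected step size bound, which cannot be enlarged for constant parameters. A change of variables turns the inertial recursion into a one-step inequality for a sum of two squares. The proof therefore needs no monotonicity of the inertial parameters, no lower estimate for the energy and no Alvarez–Attouch lemma. We prove the second theorem for all the stated control parameters, provided that the second starting point is generated by the algorithm or satisfies one inequality. An example shows that this proviso cannot be omitted.

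*2010 Mathematics Subject Classification.* 47H09, 47H10, 47J25.

*Key words and phrases.* Strict pseudo-contraction, inertial Mann's algorithm, hybrid projection, quasi-Fejér sequence.

## 1. INTRODUCTION

Throughout, $H$ is a real Hilbert space and $0\le k<1$. Following Browder and Petryshyn [7], we call $T:H\to H$ a *$k$-strict pseudo-contractive mapping* if

$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2\qquad(x,y\in H).\tag{1.1}$$

The case $k=0$ is that of nonexpansive mappings. The problem is to approximate a point of $\operatorname{Fix}(T)=\{x:Tx=x\}$, which is assumed nonempty.

Mann's algorithm [14] and the hybrid algorithm of Nakajo and Takahashi [17] are two basic methods for this problem. Marino and Xu [15] analyzed both under (1.1). Inertial terms go back to Polyak [20], and were brought to monotone inclusions and fixed point problems in [1, 6, 13].

In 2018, Dong et al. [10] considered the following scheme for nonexpansive mappings.

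**Algorithm (Modified inertial Mann's algorithm).** Given $\mu\in(0,1]$, $\lambda>0$ and $x_0,x_1,d_1\in H$, compute for $n\ge1$

$$\begin{cases}w_n=x_n+\theta_n(x_n-x_{n-1}),\\ d_{n+1}=\frac1\lambda(Tw_n-w_n)+\beta_nd_n,\\ y_n=w_n+\lambda d_{n+1},\\ x_{n+1}=\mu\gamma_nw_n+(1-\mu\gamma_n)y_n.\end{cases}\tag{1.2}$$

Their initial direction is $(Tx_0-x_0)/\lambda$; we allow any. Write $t_n=1-\mu\gamma_n$ for the step size. In [10], the sequence $\{\theta_n\}\subset[0,\theta]$ is nondecreasing, $\theta_1=0$, $\theta<1$, and the following conditions hold.

**(D1)** There are $\sigma,\delta>0$ such that, with $K=\theta(1+\theta)+\theta\delta+\sigma$,
$$\delta>\theta K\qquad\text{and}\qquad 0<\inf_n t_n\le\sup_n t_n\le\Lambda:=\frac{\delta-\theta K}{\delta(1+K)}.$$

**(D2)** $\beta_n\ge0$ and $\sum_n\beta_n<\infty$.

**Assumption 1.1.** The sequences $\{Tw_n-w_n\}$ and $\{Tw_n-p\}$, for $p\in\operatorname{Fix}(T)$, are bounded.

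Later, Baiya and Ungchittrakool [3, Theorem 3.1] asserted that these hypotheses, together with $k<\mu\gamma_n$, give three conclusions for every $k$-strict pseudo-contractive $T$: the sequence $\{d_n\}$ is bounded, $\sum_n\|x_{n+1}-x_n\|^2<\infty$, and $\{x_n\}$ converges weakly to a fixed point. They also asserted [3, Theorem 4.1] that the inertial hybrid algorithm (4.1) below converges in norm to $P_{\operatorname{Fix}(T)}x_0$.

Both statements need a correction.

* The weak convergence theorem is false as printed (Example 5.1). Inequality (3.4) of [3] replaces $\mu\gamma_n-k$ by $\mu\gamma_n$ in a negative term. We prove all three conclusions with (D1) and $k<\mu\gamma_n$ replaced by
$$0<\inf_nt_n\le\sup_nt_n<\frac{1-k}{1+\rho},\qquad\text{where }\rho=\frac{\theta(1+\theta)}{(1-\theta)^2}.\tag{C}$$
This covers (D1) with $(1-k)\Lambda$ in place of $\Lambda$, and hence the printed theorem for $k=0$. For constant parameters the upper bound in (C) cannot be relaxed, even to equality (Proposition 5.3).

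* The strong convergence theorem is false if $x_1$ is really arbitrary (Example 5.2). Its proof in [3] treats $x_1$ as generated by the algorithm. With that reading we prove it with no change in the hypotheses.

The simplest earlier analysis of inertial Mann iterations that we know is that of Maulén, Fierro and Peypouquet [16]. Cortild and Peypouquet [9] extended it to summable perturbations. The threshold in (C) is theirs, applied to the nonexpansive mapping $kI+(1-k)T$. Thus, for nondecreasing $\{\theta_n\}$, the corrected statement is essentially known, and our main contribution is its proof.

The proofs in [3, 6, 16] follow Alvarez and Attouch [1] and use an energy of the type
$$\|x_n-p\|^2-\theta_n\|x_{n-1}-p\|^2+c_n\|x_n-x_{n-1}\|^2.$$
Its negative term causes three extra steps. One uses the monotonicity of $\{\theta_n\}$ to compare consecutive energies. One then proves that the energy is bounded below. Finally, one recovers the convergence of $\|x_n-p\|$ from a second-order difference inequality by summing positive parts, which is the Alvarez–Attouch lemma.

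We use instead the energy
$$\|u_n-p\|^2+\|u_n-x_n\|^2,$$
where $u_n$ is chosen so that $w_n$ and $x_{n+1}$ are the same convex combination of $x_n$ with $u_n$ and with $u_{n+1}$, respectively. All three steps then disappear. The point $u_n$ is the auxiliary point familiar from accelerated gradient methods [5, 18]. The weights that define it are those of Attouch and Cabot [2], who used them to treat general inertial coefficients.

For the hybrid algorithm, we observe that three of the control sequences cancel out. The corresponding cancellation without inertia occurs in [15] and in He and Shi [12, Lemma 5.3]. What remains is a short form of Haugazeau's argument [11] (see also [4, 8]), which we give in full but do not claim as new.

## 2. PRELIMINARIES

We write $\rightharpoonup$ for weak convergence and $\omega_w(x_n)$ for the set of weak sequential cluster points of $\{x_n\}$. If $C$ is nonempty, closed and convex, the metric projection $P_Cx$ is the unique point of $C$ with $\langle x-P_Cx,z-P_Cx\rangle\le0$ for all $z\in C$.

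For $a,b,c\in H$, $\eta\in\mathbb R$ and $\alpha+\beta+\gamma=1$, expansion gives

$$\|\eta a+(1-\eta)b\|^2=\eta\|a\|^2+(1-\eta)\|b\|^2-\eta(1-\eta)\|a-b\|^2,\tag{2.1}$$

$$\begin{aligned}\|\alpha a+\beta b+\gamma c\|^2={}&\alpha\|a\|^2+\beta\|b\|^2+\gamma\|c\|^2\\&-\alpha\beta\|a-b\|^2-\alpha\gamma\|a-c\|^2-\beta\gamma\|b-c\|^2.\end{aligned}\tag{2.2}$$

Put $U=I-T$. Expanding the left side of (1.1) shows that (1.1) is equivalent to

$$(1-k)\|Ux-Uy\|^2\le2\langle Ux-Uy,x-y\rangle.\tag{2.3}$$

In particular, for every $w\in H$,

$$\operatorname{Fix}(T)\subset D(w):=\{z\in H:(1-k)\|Uw\|^2\le2\langle Uw,w-z\rangle\}.\tag{2.4}$$

Since $z\in D(z)$ forces $Uz=0$, the set $\operatorname{Fix}(T)=\bigcap_wD(w)$ is closed and convex.

We need two classical facts, the demiclosedness principle and Opial's lemma [19]. We include their proofs.

**Lemma 2.1.** *If $w_n-x_n\to0$ and $Uw_n\to0$, then $\omega_w(x_n)\subset\operatorname{Fix}(T)$.*

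*Proof.* If $x_{n_j}\rightharpoonup p$, then $w_{n_j}\rightharpoonup p$. Take $x=w_{n_j}$ and $y=p$ in (2.3). In the limit, $(1-k)\|Up\|^2\le0$. $\square$

**Lemma 2.2.** *Let $\emptyset\ne F\subset H$. If $\|x_n-p\|$ converges for every $p\in F$ and $\omega_w(x_n)\subset F$, then $\{x_n\}$ converges weakly to a point of $F$.*

*Proof.* The sequence is bounded, so it suffices to show that any $p,p'\in\omega_w(x_n)$ coincide. Since $\|x_n-p\|^2-\|x_n-p'\|^2$ converges, so does $\langle x_n,p-p'\rangle$. Hence $\langle p,p-p'\rangle=\langle p',p-p'\rangle$, that is, $p=p'$. $\square$

## 3. THE MODIFIED INERTIAL MANN'S ALGORITHM FOR $k$-STRICT PSEUDO-CONTRACTIVE MAPPINGS

**Theorem 3.1.** *Let $T:H\to H$ be $k$-strict pseudo-contractive, with $0\le k<1$ and $\operatorname{Fix}(T)\ne\emptyset$. Let $\{\theta_n\}$ be any sequence in $[0,\theta]$, where $0\le\theta<1$. If Algorithm (1.2) satisfies (C), (D2) and Assumption 1.1, then:*

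1. *$\{d_n\}$ is bounded;*
2. *$\sum_{n=1}^\infty\|x_{n+1}-x_n\|^2<\infty$;*
3. *$\{x_n\}$ converges weakly to a fixed point of $T$.*

*Proof.* **1.** Let $L=\sup_n\|Uw_n\|/\lambda$. For large $n$ we have $\beta_n\le\frac12$, and so $\|d_{n+1}\|\le L+\frac12\|d_n\|\le\max\{2L,\|d_n\|\}$.

**2.** Fix $p\in\operatorname{Fix}(T)$. By (C), there is $\varepsilon>0$ with $t_n(1+\rho+\varepsilon)\le1-k$ for all $n$. By (1.2),

$$x_{n+1}-w_n=g_n+e_n,\qquad g_n=-t_nUw_n,\quad e_n=t_n\lambda\beta_nd_n.\tag{3.1}$$

From (2.4) we get $2\langle g_n,w_n-p\rangle+(1+\rho+\varepsilon)\|g_n\|^2\le0$. The sequences $\{g_n\}$, $\{w_n\}$ and $\{d_n\}$ are bounded, so replacing $g_n$ by $g_n+e_n$ changes the left side by at most $M\beta_n$, for some constant $M$. This says that

$$\|x_{n+1}-p\|^2-\|w_n-p\|^2+(\rho+\varepsilon)\|x_{n+1}-w_n\|^2\le M\beta_n.\tag{3.2}$$

We now change variables. Put
$$\tau_n=1+\theta_n+\theta_n\theta_{n+1}+\theta_n\theta_{n+1}\theta_{n+2}+\cdots,\qquad u_n=x_{n-1}+\tau_n(x_n-x_{n-1}),$$
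$$E_n=\|u_n-p\|^2+\|u_n-x_n\|^2.$$
Then $1\le\tau_n\le1/(1-\theta)$ and $\tau_n-1=\theta_n\tau_{n+1}$. For a fixed $n$, we therefore have
$$a:=u_{n+1}-x_n=\tau_{n+1}(x_{n+1}-x_n),\qquad b:=u_n-x_n=\tau_{n+1}(w_n-x_n).$$
With $\eta=1-1/\tau_{n+1}\in[0,\theta]$, these relations read

$$x_{n+1}=\eta x_n+(1-\eta)u_{n+1},\qquad w_n=\eta x_n+(1-\eta)u_n.\tag{3.3}$$

Expand $\|x_{n+1}-p\|^2$ and $\|w_n-p\|^2$ by (3.3) and (2.1), and subtract. The terms $\eta\|x_n-p\|^2$ cancel. Since $u_{n+1}-x_{n+1}=\eta a$, we obtain
$$\begin{aligned}\|x_{n+1}-p\|^2-\|w_n-p\|^2&=(1-\eta)\big(\|u_{n+1}-p\|^2-\|u_n-p\|^2-\eta\|a\|^2+\eta\|b\|^2\big)\\&=(1-\eta)(E_{n+1}-E_n)-(1-\eta^2)\big(\eta\|a\|^2-\|b\|^2\big).\end{aligned}$$
Since $x_{n+1}-w_n=(1-\eta)(a-b)$ and $\eta\le\theta$, we also have
$$(1-\eta^2)\big(\eta\|a\|^2-\|b\|^2\big)=(1+\eta)\big(\eta\|a-b\|^2-\|\eta a-b\|^2\big)\le\rho\|x_{n+1}-w_n\|^2.$$
Insert these two relations into (3.2) and divide by $1-\eta\in[1-\theta,1]$. The result is

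$$E_{n+1}+\varepsilon\|x_{n+1}-w_n\|^2\le E_n+\frac{M}{1-\theta}\,\beta_n.\tag{3.4}$$

As $E_n\ge0$ and $\sum_n\beta_n<\infty$, the sequence $\{E_n\}$ converges and $\sum_n\|x_{n+1}-w_n\|^2<\infty$. Finally, $\|x_{n+1}-x_n\|\le\theta\|x_n-x_{n-1}\|+\|x_{n+1}-w_n\|$, so convexity of the square gives
$$\|x_{n+1}-x_n\|^2\le\theta\|x_n-x_{n-1}\|^2+\frac{\|x_{n+1}-w_n\|^2}{1-\theta}.$$
Summing over $n\le N$ and using $\theta<1$ proves conclusion 2.

**3.** By conclusion 2, $w_n-x_n\to0$ and $u_n-x_n\to0$. Hence $\|x_n-p\|^2\to\lim_nE_n$, for each $p\in\operatorname{Fix}(T)$. By (3.1) and $\inf_nt_n>0$, we have $Uw_n\to0$. Lemmas 2.1 and 2.2 finish the proof. $\square$

We next express the result in the parameters of [3, 10]. For $k=0$, the following corollary contains [10, Theorem 3.1], which is [3, Corollary 3.2].

**Corollary 3.2.** *Theorem 3.1 remains true if (C) is replaced by (D1) together with $\sup_nt_n\le(1-k)\Lambda$.*

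*Proof.* We have $0<\Lambda<1$. With $r=\theta+\delta\Lambda$, the definition of $\Lambda$ reads $K=\delta(1-\Lambda)/r$. Since $r+1/r\ge2$,
$$\theta(1+\theta)<K-\theta\delta(1-\Lambda)=\frac{1-\Lambda}{\Lambda}\,(r-\theta)\Big(\frac1r-\theta\Big)\le\frac{1-\Lambda}{\Lambda}(1-\theta)^2.$$
Thus $\Lambda<1/(1+\rho)$, and (C) holds. $\square$

**Remark 3.3.** Assumption 1.1 follows from the other hypotheses of Theorem 3.1 (compare [9, Remark 2.3]). Indeed, let $R_n=\max\{1,\|d_1\|^2,E_1,\dots,E_n\}$. By (3.3) and (2.4),
$$\|w_j-p\|^2\le2E_j\qquad\text{and}\qquad(1-k)\|Uw_j\|\le2\|w_j-p\|.$$
Hence $\|Uw_j\|/\lambda\le B\sqrt{R_j}$ for a constant $B$. By induction $\|d_n\|\le s_n\sqrt{R_n}$, where $s_1=1$ and $s_{n+1}=B+\beta_ns_n$, and $\{s_n\}$ is bounded as in part 1. So (3.2) and (3.4) hold with $M'R_n$ in place of $M$, for a constant $M'$. It follows that $R_{n+1}\le\big(1+M'\beta_n/(1-\theta)\big)R_n$. By (D2), $\{R_n\}$ is bounded, and so are $\{w_n\}$ and $\{Uw_n\}$.

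## 4. THE INERTIAL HYBRID ALGORITHM FOR $k$-STRICT PSEUDO-CONTRACTIVE MAPPINGS

The second algorithm of [3] is

$$\begin{cases}w_n=x_n+\theta_n(x_n-x_{n-1}),\\ y_n=\alpha_nx_n+\beta_nw_n+\gamma_nTw_n,\\ C_n=\{z\in H:\|y_n-z\|^2\le\|x_n-z\|^2+2(1-\alpha_n)\theta_n\langle x_n-z,x_n-x_{n-1}\rangle+\Phi_n\},\\ Q_n=\{z\in H:\langle x_n-z,x_n-x_0\rangle\le0\},\\ x_{n+1}=P_{C_n\cap Q_n}x_0,\end{cases}\tag{4.1}$$

where
$$\Phi_n=\theta_n^2(1-\alpha_n-\alpha_n\beta_n)\|x_n-x_{n-1}\|^2+\gamma_n(k-\beta_n)\|w_n-Tw_n\|^2-\alpha_n\gamma_n\|x_n-Tw_n\|^2.$$

**Theorem 4.1.** *Let $T:H\to H$ be $k$-strict pseudo-contractive, with $0\le k<1$ and $\operatorname{Fix}(T)\ne\emptyset$. Let $\{\theta_n\}\subset\mathbb R$ be bounded, and let $\alpha_n,\beta_n\in[0,1]$ and $\gamma_n\in(0,1]$ satisfy $\alpha_n+\beta_n+\gamma_n=1$. Given $x_0\in H$, put $q=P_{\operatorname{Fix}(T)}x_0$. Run (4.1) in either of the following ways:*

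(a) *for $n\ge0$, with any $x_{-1}\in H$;*

(b) *for $n\ge1$, with any $x_1$ such that $\langle x_1-q,x_1-x_0\rangle\le0$, for instance $x_1=x_0$.*

*Then $\{x_n\}$ is well defined, does not depend on $\{\alpha_n\}$, $\{\beta_n\}$, $\{\gamma_n\}$, and converges in norm to $q$.*

*Proof.* By the definition of $w_n$, the right side of the inequality defining $C_n$ equals
$$\alpha_n\|x_n-z\|^2+(\beta_n+\gamma_n)\|w_n-z\|^2-\alpha_n\beta_n\|x_n-w_n\|^2-\alpha_n\gamma_n\|x_n-Tw_n\|^2+\gamma_n(k-\beta_n)\|Uw_n\|^2.$$
Subtracting this from the expansion (2.2) of $\|y_n-z\|^2$ leaves
$$\gamma_n\big(\|Tw_n-z\|^2-\|w_n-z\|^2-k\|Uw_n\|^2\big)=\gamma_n\big((1-k)\|Uw_n\|^2-2\langle Uw_n,w_n-z\rangle\big).$$
Since $\gamma_n>0$, we get $C_n=D(w_n)$. This closed convex set contains $q$ and does not involve $\alpha_n,\beta_n,\gamma_n$.

In both (a) and (b), $q\in Q_n$ at the first index. Whenever $q\in Q_n$, the point $x_{n+1}$ exists, and the characterization of the projection gives $q\in C_n\cap Q_n\subset Q_{n+1}$. So the sequence is well defined and $q\in Q_n$ for all $n$.

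Every $z\in Q_n$ satisfies

$$\|z-x_n\|^2\le\|z-x_0\|^2-\|x_n-x_0\|^2.\tag{4.2}$$

Taking $z=q$ and $z=x_{n+1}$ shows that $\|x_n-x_0\|$ is nondecreasing with a finite limit $\ell$, and that $x_{n+1}-x_n\to0$. Hence $w_n-x_n\to0$. Since $x_{n+1}\in D(w_n)$,
$$(1-k)\|Uw_n\|\le2\|w_n-x_{n+1}\|\to0.$$
The bounded sequence $\{x_n\}$ has a weak cluster point $p$, and $p\in\operatorname{Fix}(T)$ by Lemma 2.1. Thus $\|q-x_0\|\le\|p-x_0\|\le\ell$, by weak lower semicontinuity of the norm. Now (4.2) with $z=q$ gives $x_n\to q$. $\square$

No positive lower bound on $\{\gamma_n\}$ was used. Taking $\theta_n=\beta_n=0$ in case (a) gives the theorem of Marino and Xu [15, Theorem 4.1] for mappings defined on $H$, which is [3, Corollary 4.2].

## 5. EXAMPLES

This section shows that the two corrections are needed. The convergence proofs above do not depend on it.

**Example 5.1.** Let $H=\mathbb R$ and $Tx=-8x$. Then (1.1) holds with equality for $k=7/9$. In (1.2) take
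$$\mu=\lambda=1,\quad\gamma_n=\tfrac56,\quad\beta_n=0,\quad\theta_1=0,\quad\theta_n=\theta=\tfrac12\ \ (n\ge2),\quad x_0=x_1=5.$$
With $\delta=2$ and $\sigma=1/4$ we get $K=2$ and $\Lambda=1/6=t_n$. So (D1), (D2) and $k<\mu\gamma_n$ hold. The algorithm reads $x_{n+1}=-w_n/2$. That is, $x_2=-5/2$ and $4x_{n+1}=-3x_n+x_{n-1}$ for $n\ge2$, whence
$$x_n=3(-1)^{n-1}+2\cdot4^{1-n}\qquad(n\ge1).$$
This sequence is bounded, so Assumption 1.1 holds too. All hypotheses of [3, Theorem 3.1] are satisfied, but its conclusions 2 and 3 fail.

**Example 5.2.** Let $T=I$, and run (4.1) for $n\ge1$ with $x_1\ne x_0$. Then $C_n=H$ and $x_{n+1}=P_{Q_n}x_0=x_n$. The limit is $x_1$, whereas $P_{\operatorname{Fix}(T)}x_0=x_0$.

Cortild and Peypouquet [9, Section 3.2] tested the sharpness of their parameter condition numerically on plane rotations. Linear mappings of the same kind give an exact statement.

**Proposition 5.3.** *Let $0\le k<1$, $0<\theta<1$ and $\frac{1-k}{1+\rho}\le t<1-k$. In (1.2) take $t_n=t$, $\beta_n=0$, $\theta_1=0$ and $\theta_n=\theta$ for $n\ge2$. Then there are a Hilbert space, a linear $k$-strict pseudo-contractive mapping and starting points for which Assumption 1.1 holds and conclusion 2 of Theorem 3.1 fails. If $t>\frac{1-k}{1+\rho}$, there is such an example in $\mathbb R^2$ in which conclusion 3 fails as well.*

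*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, and put $\nu=(1-k)/t-1\in(0,\rho]$. For $c\in\mathbb C$ let $T_cz=z-(1-c)z/t$. By (2.3), $T_c$ satisfies (1.1) exactly when

$$|c|^2+\nu|1-c|^2\le1.\tag{5.1}$$

Starting from $x_0=x_1=1$, we get $x_2=c$ and $x_{n+1}=c\big((1+\theta)x_n-\theta x_{n-1}\big)$ for $n\ge2$. If $X^2-c(1+\theta)X+c\theta$ has distinct roots $r,s$, then
$$x_n=Ar^{n-1}+(1-A)s^{n-1}\quad(n\ge1),\qquad A=\frac{c-s}{r-s}.$$
Put $m=(1+\theta)r-\theta$. Then $cm=r^2$ and $(1-c)m=(1-r)(r-\theta)$. Also, $|m|^2=(1+\theta)|r|^2-\theta+\theta(1+\theta)|1-r|^2$ by (2.1). Therefore

$$|m|^2\big(1-|c|^2-\nu|1-c|^2\big)=(1-|r|^2)(|r|^2-\theta)+|1-r|^2\big(\theta(1+\theta)-\nu|r-\theta|^2\big).\tag{5.2}$$

*Case $\nu<\rho$.* Choose $r\ne1$ on the unit circle, so close to $1$ that $\nu|r-\theta|^2\le\theta(1+\theta)$. Then $|m|\ge1$, and we set $c=r^2/m$. By (5.2), condition (5.1) holds. The other root satisfies $|s|=\theta|c|<|c|\le1$, so $s\ne r$ and $A\ne0$. Thus $\{x_n\}$ is bounded, which gives Assumption 1.1, while $|x_{n+1}-x_n|\to|A||1-r|>0$.

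*Case $\nu=\rho$.* Let $c\to1$, $c\ne1$, along the circle on which (5.1) is an equality. The roots can be labeled so that $r\to1$ and $s\to\theta$. Then $A\to1$, and $r\ne1$ because $c\ne1$. By (5.2), $1-|r|^2=o(|1-r|^2)$.

The sum $\sum_{n\ge1}|r^n-r^{n-1}|^2$ equals $|1-r|^2/(1-|r|^2)$ if $|r|<1$ and is infinite otherwise, so it tends to infinity. The corresponding sum for $s$ stays bounded. Hence, for each $j\ge1$, some $c_j$ on the circle gives $\sum_n|x_{n+1}-x_n|^2\ge4^j$.

Let $T=\bigoplus_jT_{c_j}$ act on $\ell^2(\mathbb C)$, regarded as a real Hilbert space, and take $x_0=x_1=(2^{-j})_{j\ge1}$. Then $T$ is bounded and satisfies (1.1), and $\sum_n\|x_{n+1}-x_n\|^2=\infty$. Since $e_n=0$ and $t(1+\rho)=1-k$, inequalities (3.2) and (3.4) hold with $p=0$ and $\varepsilon=M=0$, without any boundedness assumption. So $\|w_n\|^2\le2E_n\le2E_1$, and Assumption 1.1 holds. $\square$

## 6. CONCLUSIONS

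Under (C) and (D2), with inertial parameters in $[0,\theta]$, weak convergence of Algorithm (1.2) follows from the one-step inequality (3.4) for a sum of two squares. The step size hypothesis printed in [3] does not suffice, and for constant parameters the bound in (C) is the exact one. Algorithm (4.1) is Haugazeau's method with the sets $D(w_n)$. It converges strongly for all the control parameters allowed in [3], once it is started as in Theorem 4.1.

## REFERENCES

[1] Alvarez, F.; Attouch, H. An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. *Set-Valued Anal.* **9** (2001), 3–11.

[2] Attouch, H.; Cabot, A. Convergence of a relaxed inertial proximal algorithm for maximally monotone operators. *Math. Program.* **184** (2020), 243–287.

[3] Baiya, S.; Ungchittrakool, K. Modified inertial Mann's algorithm and inertial hybrid algorithm for $k$-strict pseudo-contractive mappings. *Carpathian J. Math.* **39** (2023), no. 1.

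[4] Bauschke, H. H.; Combettes, P. L. A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces. *Math. Oper. Res.* **26** (2001), 248–264.

[5] Beck, A.; Teboulle, M. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* **2** (2009), 183–202.

[6] Boţ, R. I.; Csetnek, E. R.; Hendrich, C. Inertial Douglas–Rachford splitting for monotone inclusion problems. *Appl. Math. Comput.* **256** (2015), 472–487.

[7] Browder, F. E.; Petryshyn, W. V. Construction of fixed points of nonlinear mappings in Hilbert space. *J. Math. Anal. Appl.* **20** (1967), 197–228.

[8] Chancelier, J.-P. A note on strong convergence to common fixed points of nonexpansive mappings in Hilbert spaces. arXiv:0909.3393.

[9] Cortild, D.; Peypouquet, J. Krasnoselskii–Mann iterations: inertia, perturbations and approximation. *J. Optim. Theory Appl.* (2025), doi:10.1007/s10957-024-02600-5; arXiv:2401.16870.

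[10] Dong, Q. L.; Yuan, H. B.; Cho, Y. J.; Rassias, Th. M. Modified inertial Mann algorithm and inertial CQ-algorithm for nonexpansive mappings. *Optim. Lett.* **12** (2018), 87–102.

[11] Haugazeau, Y. *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes.* Thèse, Université de Paris, 1968.

[12] He, S.; Shi, T. Strong convergence theorems by generalized CQ method in Hilbert spaces. arXiv:2001.02194.

[13] Maingé, P.-E. Convergence theorems for inertial KM-type algorithms. *J. Comput. Appl. Math.* **219** (2008), 223–236.

[14] Mann, W. R. Mean value methods in iteration. *Proc. Amer. Math. Soc.* **4** (1953), 506–510.

[15] Marino, G.; Xu, H. K. Weak and strong convergence theorems for strict pseudo-contractions in Hilbert spaces. *J. Math. Anal. Appl.* **329** (2007), 336–346.

[16] Maulén, J. J.; Fierro, I.; Peypouquet, J. Inertial Krasnoselskii–Mann iterations. arXiv:2210.03791.

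[17] Nakajo, K.; Takahashi, W. Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups. *J. Math. Anal. Appl.* **279** (2003), 372–379.

[18] Nesterov, Y. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Math. Dokl.* **27** (1983), 372–376.

[19] Opial, Z. Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bull. Amer. Math. Soc.* **73** (1967), 591–597.

[20] Polyak, B. T. Some methods of speeding up the convergence of iteration methods. *U.S.S.R. Comput. Math. Math. Phys.* **4** (1964), no. 5, 1–17.
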